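# Exact Regret Lower Bounds in Multi-agent Multi-armed Bandit on Disconnected Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-agent Multi-armed Bandit with heterogeneous rewards, a disconnected communication graph is known to force linear regret. We ask for the slope. For every graph, we show that the minimax regret is $\rho T+o(T)$, where $\rho$ depends only on the number of arms $K$ and the relative component sizes, and is the same for stochastic and adaptive adversarial rewards. With two stochastic arms and no component holding a strict majority of the clients, the minimax regret is $\frac{T+1}{8}+O(\frac1T)$. It is attained by a policy that uses one observation per client and never communicates. We give sharp formulas for the decline of the slope once a majority appears. On sparse Erdős–Rényi graphs the decline starts at mean degree $2\ln2$, after the giant component has formed. With $K$ arms and $n$ equal components, the slope is $\frac{(n-1)(K-1)}{n(K+n-1)}$ whenever $n\le\sqrt K+1$ divides $K-1$. No graph has a slope above $\frac{\sqrt K-1}{\sqrt K+1}$, the value of this formula at $n=\sqrt K+1$.

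## Introduction

In Multi-armed Bandit (MAB), a player pulls one of $K$ arms at each of $T$ time steps and sees the reward of that arm. Performance is measured by regret, the shortfall against the best fixed arm. In the heterogeneous multi-agent version, $M$ clients on a graph face different bandits, and each is asked to pull the arm whose reward averaged over all clients is largest. No client can identify this arm alone, so the graph limits what can be achieved.

Connected graphs have been studied extensively. For stochastic rewards, logarithmic regret is attainable on fixed graphs (Zhu et al. 2021) and on graphs redrawn at every step (Xu and Klabjan 2023a). For adversarial rewards, Yi and Vojnović (2023) obtain regret of order $T^{2/3}$. Qiu, Zhang, and Cesa-Bianchi (2026) improve this to $\sqrt T$, with near-optimal dependence on $K$, $M$ and the spectral gap.

Much less is known about disconnected graphs. Xu and Klabjan (2023b, Theorems 4 and 5) prove $\Omega(T)$ regret when one component is a clique, first for locally consistent algorithms and then for all algorithms with two arms. Their proofs charge a single client, so the coefficient is $O(1/M)$. Qiu, Zhang, and Cesa-Bianchi (2026) also note that linear regret is unavoidable without communication. We know of no sharper result. Since every policy has regret at most $T$, these statements do not distinguish good policies from bad ones, or a graph with one isolated client from a graph with no edges. This leads to our question: *what is the optimal coefficient of $T$, and how does it depend on the graph?*

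The answer is the value of a one-shot decision problem without communication, of the general kind considered by Papadimitriou and Yannakakis (1991). Its closest relative is distributed voting, where districts choose separately (Filos-Ratsikas, Micha, and Voudouris 2020; Filos-Ratsikas and Voudouris 2023). That literature determines orders of multiplicative welfare ratios. Square roots of the number of alternatives are familiar there and in budget division (Michorzewski, Peters, and Skowron 2020). Regret instead calls for the exact additive loss.

We borrow two ideas. The first is prediction at a random time scale (Drucker 2013; Feige, Koren, and Tennenholtz 2017; Qiao and Valiant 2019). The second is a single step of win-stay, lose-shift (Robbins 1952), whose worst-case regret of $1/8$ is known from treatment choice with one observation (Schlag 2006; Stoye 2009).

This paper makes four contributions.

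- It characterizes the optimal slope on every graph, and shows that neither bandit feedback nor an adaptive adversary changes it.
- For two arms, it finds the minimax regret up to $O(1/T)$ on all graphs without a majority component, and the exact range of slopes for every size of the majority.
- For $K$ arms, it finds exact slopes for equal components, and shows that the cost of fragmentation saturates at $\sqrt K+1$ components.
- It finds the exact slope of locally consistent algorithms, which can be twice the optimum with two arms.

The next section defines the model. We then state and discuss the results, and close with open questions. Proofs that are only sketched in the text are given in full in the Appendix.

## Problem Formulation

Clients $1,\dots,M$ are the vertices of a fixed undirected graph $G$ with components $C_1,\dots,C_n$. The weight of $C_j$ is $w_j=|C_j|/M$, and $w_1$ is the largest weight. There are $K\ge2$ arms.

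At step $t$, client $m$ pulls an arm $a_t^m$, observes its local reward $r^m_{a_t^m}(t)\in[0,1]$, and exchanges arbitrary messages with its neighbors. A policy $\pi$ may depend on $G$, $K$ and $T$, and may use shared randomness. The global reward of arm $i$ is $r_i(t)=\frac1M\sum_m r_i^m(t)$.

In the *stochastic* setting, reward vectors are independent across clients and i.i.d. over time. With $\mu_i=E[r_i(t)]$, the regret is
$$R_T^\pi=T\max_i\mu_i-\frac1M\sum_{t,m}E[\mu_{a_t^m}].$$
Each client is thus charged the global gap of its arm, as in the proofs of the linear lower bounds of Xu and Klabjan (2023b).

In the *adversarial* setting, the rewards at step $t$ may depend on everything before step $t$, and
$$R_T^\pi=E\Big[\max_i\sum_t r_i(t)-\frac1M\sum_{t,m}r_{a_t^m}(t)\Big].$$
We write $R_T^{\rm sto}$ and $R_T^{\rm adv}$ for the infimum over policies of the supremum over instances. Jensen's inequality gives $R_T^{\rm sto}\le R_T^{\rm adv}$.

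We also need a one-shot game. A *profile* $x=(x^1,\dots,x^n)$ assigns a vector $x^j\in[0,1]^K$ to each component. A *rule* $p=(p^1,\dots,p^n)$ consists of maps $p^j$ from $[0,1]^K$ to distributions on the arms. With $\bar x=\sum_jw_jx^j$ and $\bar p=\sum_jw_jp^j(x^j)$, the *loss* and the *slope* are
$$L(p,x)=\max_i\bar x_i-\langle\bar p,\bar x\rangle,\qquad \rho_K(w)=\inf_p\sup_xL(p,x).$$

Two observations are used throughout.

- **Merging components cannot increase $\rho_K$.** A merged component that sees $y$ can play the weighted average of its members' distributions $p^j(y)$.
- **Shifts do not matter.** For fixed $\bar p$, adding a constant to all coordinates of $x^j$ leaves the loss unchanged. When designing a rule, we may therefore first shift each $x^j$ so that its largest coordinate is $1$. We call such vectors *normalized*.

## Lower Bound Analyses

We begin by showing that the one-shot game governs both reward settings.

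**Theorem 1.** *There is an absolute constant $C$ such that, for every graph, every $K$ and every $T\ge16$,*
$$\rho_K(w)T\le R_T^{\rm sto}\le R_T^{\rm adv}\le\rho_K(w)T+C\Big(T\sqrt{K/\log T}+M\sqrt T\Big).$$
*The lower bound also holds when clients observe their local rewards for all arms.*

*Proof sketch.* On a stochastic instance, the expected pull frequencies of a component depend only on its own rewards, so they form a rule. Conversely, each component can apply a near-optimal rule to its average reward over a recent window of random dyadic length. At most scales, adjacent windows have nearly equal averages. Regret is linear in the clients' distributions, so the components need not agree on a scale. The full proof is in the Appendix. ∎

**Remark.** The theorem needs no clique assumption. The edges inside a component affect only the $o(T)$ term.

### Two arms

For $K=2$, put $v_j=w_j(x_1^j-x_2^j)$ and $F_j=w_j(p_1^j-p_2^j)$. Both lie in $[-w_j,w_j]$. With $V=\sum_jv_j$ and $F=\sum_jF_j$, we have $2L=|V|-VF$.

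By shifting, it suffices to consider profiles with $x_1^j+x_2^j=1$, so $F_j$ is a function of $v_j$. Replacing every $F_j$ by its odd part replaces the loss at $v$ by the average of the losses at $v$ and $-v$. Hence
$$2\rho_2(w)=\inf_{F_j\text{ odd}}\ \sup_v\ V(1-F).\tag{1}$$

**Theorem 2.** *Let $K=2$, $w_1\le\frac12$ and $T\ge2$. Then $\rho_2(w)=\frac18$ and*
$$\frac{T+1}8\le R_T^{\rm sto}\le\frac{T+1}8+\frac1{8(T-1)}.$$
*Moreover, some policy has regret at most $\frac T8+\sqrt{3T/2}$ on every reward sequence fixed in advance. Neither upper bound uses communication.*

*Proof.* We start with the lower bound. While at least four groups of components remain, merge the two lightest, whose total weight is at most $\frac12$. This leaves three groups with weights $\frac12\ge W_1\ge W_2\ge W_3\ge0$, the last possibly empty. In particular, $W_2\ge\frac14$ and $W_1-W_2\le W_3$. The following four vectors $v$ therefore satisfy $|v_j|\le W_j$:
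$$\begin{aligned}&(W_1,\ W_2-\tfrac12,\ W_3),&&(W_1,\ \tfrac12-W_2,\ W_2-W_1),\\&(W_1-\tfrac12,\ W_2,\ W_3),&&(\tfrac12-W_1,\ W_2,\ W_1-W_2).\end{aligned}$$
Each has $V=\frac12$. For an odd rule, the four values of $F$ sum to $2\sum_jF_j(W_j)\le2$, because all other terms cancel in pairs. The average loss is thus at least $\frac18$. Consequently every rule, odd or not, has average loss at least $\frac18$ on these four profiles and their negatives.

Draw one of these eight profiles uniformly, and give each client Bernoulli rewards with the mean vector of its group. At each step, the average pull distribution of a group depends only on its own vector. The step therefore costs at least $\frac18$ in expectation. The first step costs $\frac14$, since the first pulls are independent of the instance. The total is at least $\frac{T+1}8$.

For the upper bounds, define a *trial* as follows. The client pulls a uniformly random arm and sees a reward $r$. It adopts that arm with probability $r$, and adopts the other arm otherwise. A trial by client $m$ at step $t$ adopts arm 1 with probability $\frac12(1+r_1^m(t)-r_2^m(t))$, given the rewards.

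In the stochastic setting, every client makes one trial and then pulls the adopted arm forever. Let $\Delta=|\mu_1-\mu_2|$. The expected fraction of clients adopting the worse arm is $\frac{1-\Delta}2$. The regret is
$$\frac\Delta2+(T-1)\frac{\Delta(1-\Delta)}2\le\frac{T^2}{8(T-1)}=\frac{T+1}8+\frac1{8(T-1)}.$$
Theorem 1 now gives $\rho_2(w)=\frac18$.

For a fixed reward sequence, each client starts with a uniformly random adopted arm. At each step it makes a trial with probability $\alpha$, and otherwise pulls its adopted arm. Suppose arm 1 is best, and let $d_t=r_1(t)-r_2(t)$. Let $f_t$ be the expected fraction of clients holding arm 1 before step $t$, minus the expected fraction holding arm 2. Then $f_1=0$ and $f_{t+1}-f_t=\alpha(d_t-f_t)$. Twice the regret equals
$$\sum_td_t\big(1-(1-\alpha)f_t\big)\le\alpha T+\sum_tf_t(1-f_t)+\frac1\alpha\sum_t(f_{t+1}-f_t)(1-f_t).$$
The last sum is $\frac12[1-(1-f_{T+1})^2]+\frac12\sum_t(f_{t+1}-f_t)^2\le\frac12+2\alpha^2T$. Twice the regret is therefore at most $\frac T4+3\alpha T+\frac1{2\alpha}$. Take $\alpha=(6T)^{-1/2}$. ∎

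**Remark.** For a single decision maker, $1/8$ is the price of having only one observation, and more data drive it to zero. Here further observations and all available communication are together worth at most $\frac1{8(T-1)}$ in minimax regret. In particular, two disjoint cliques of size $M/2$ do essentially no better than $M$ isolated clients.

We next consider a majority component, and let $b=1-w_1$ be the weight outside it. Define
$$\Psi(b)=\begin{cases}\dfrac{b(1+b)(1-2b)}{2(1-b)}&0\le b\le\frac13,\\[2mm]\dfrac{b(1-b)}2&\frac13\le b\le\frac12,\end{cases}$$
$$\Phi(b)=\begin{cases}\Psi(b)&0\le b\le\frac15,\\[1mm]\dfrac b2\Big(1-\dfrac{b^2}{1+b-2\sqrt{b(1-b)}}\Big)&\frac15\le b\le\frac12.\end{cases}$$
Both functions are continuous and equal $\frac18$ at $b=\frac12$.

**Theorem 3.** *Let $K=2$ and $0<b<\frac12$.*

*(a) We have $\Psi(b)\le\rho_2(w)\le\Phi(b)<\frac18$. In particular, $\rho_2(w)=\Psi(b)$ whenever $w_1\ge\frac45$.*

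*(b) If there are exactly two components, then $\rho_2(w)=\Psi(b)$.*

*(c) We have $\rho_2(w)\ge\Phi(b)-\frac12\sum_{j\ge2}w_j^2$.*

*(d) For $\frac15<b<\frac12$, we have $\Psi(b)<\Phi(b)$.*

*Proof sketch.* The minority should follow its own data when the majority is indifferent, and should disregard them when the majority strongly disagrees. It cannot tell these cases apart, which gives the lower bounds. For the upper bounds, we find two conditions on the minority's rule under which a suitable majority rule exists. A linear minority rule then gives $\Phi$, and a piecewise linear one gives $\Psi$. The full proof is in the Appendix. ∎

**Remark.** The largest weight alone determines the slope exactly when $w_1\notin(\frac12,\frac45)$. Inside this interval, a connected minority attains $\Psi$ and a minority of small components approaches $\Phi$. The slope is not monotone in $w_1$: a $70{:}30$ split has slope $39/350$, while a $2{:}1$ split has the smaller slope $1/9$.

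**Remark.** Let $G$ be drawn once from the Erdős–Rényi model with edge probability $c/M$. As $M\to\infty$, we have $w_1\to\zeta$ and $\max_{j\ge2}w_j\to0$ in probability, where $\zeta$ is the largest root of $\zeta=1-e^{-c\zeta}$ (Erdős and Rényi 1960). Theorems 2 and 3 give, in probability,
$$\rho_2(w)\to\begin{cases}1/8&c\le2\ln2,\\ \Phi(1-\zeta)<1/8&c>2\ln2.\end{cases}$$
The giant component appears at $c=1$, but it does not help until $c=2\ln2$.

### Many arms

Let $H=\sum_jw_j^2$ be the probability that two independent uniform clients lie in the same component, and put
$$\rho_K^*=\frac{\sqrt K-1}{\sqrt K+1}.$$

**Theorem 4.** *For every graph and every $K$,*
$$(1-H)\big(\rho_K^*-K^{-3/2}\big)\le\rho_K(w)\le\min\{1-H,\ \rho_K^*\}.$$
*The term $K^{-3/2}$ can be dropped when $K$ is a perfect square.*

*Proof sketch.* For the lower bound, each component sees the best arm tied with about $\sqrt K$ random decoys. Pulling a locally best arm loses at most $1-H$. Pulling arms in proportion to their normalized rewards loses at most $\rho_K^*$. The full proof is in the Appendix. ∎

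Thus, as $K\to\infty$, the slope of any graph tends to the probability that two random clients cannot reach each other. For equal components we obtain exact values at finite $K$, using a different rule.

**Theorem 5.** *Suppose $G$ has $n$ components of equal size, where $2\le n\le\sqrt K+1$, and let $k=(K-1)/n$. Then*
$$\Big(1-\frac1n\Big)\frac{\lfloor k\rfloor}{\lfloor k\rfloor+1}\le\rho_K(w)\le\Big(1-\frac1n\Big)\frac k{k+1}.$$
*In particular, if $n$ divides $K-1$, then*
$$\rho_K(w)=\frac{(n-1)(K-1)}{n(K+n-1)}.$$

*Proof.* For the lower bound, draw an arm $i^*$ uniformly. Then draw uniformly $n$ disjoint sets $D_1,\dots,D_n$, each of $\lfloor k\rfloor$ other arms. Let $x^j$ be the indicator of $D_j\cup\{i^*\}$. We have $\bar x_{i^*}=1$, and $\bar x_i\le1/n$ for every other arm. Given $x^j$, the arm $i^*$ is uniform on the support of $x^j$. Each component therefore finds it with probability at most $1/(\lfloor k\rfloor+1)$, which gives the bound.

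For the upper bound, set
$$\tau=\frac1{k+1},\qquad\sigma=\sqrt{n-1},\qquad\theta=\sigma\tau,\qquad\nu=1-\frac1n.$$
The assumption $n\le\sqrt K+1$ is equivalent to $\sigma\theta\le1$. Our target is $L\le\nu(1-\tau)$.

Each component plays the Euclidean projection of its normalized vector onto the simplex:
$$p_i^j=\max\{0,\ x_i^j-1+q_j\},$$
where $q_j\in(0,1]$ makes the entries sum to one. Note that $p_i^j\le q_j$. Label a globally best arm as arm 1, so that
$$L=\bar x_1(1-\bar p_1)-\sum_{i\ne1}\bar x_i\bar p_i .$$
We bound both terms by averages over the components. Bars denote such averages.

*Step 1: the best arm.* Let $\delta_j=q_j-p_1^j\in[0,q_j]$. Then $x_1^j\le1-\delta_j$, and
$$\begin{aligned}\bar x_1(1-\bar p_1)&\le(1-\bar\delta)(1-\bar q+\bar\delta)\\&=1-\bar q+\tau\bar\delta+\bar\delta(\bar q-\tau-\bar\delta)\\&\le\frac1n\sum_j\Big[1-q_j+\tau\delta_j+\frac{(q_j-\tau)^2}4\Big].\end{aligned}\tag{2}$$
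The last step uses $y(s-y)\le s^2/4$ and Jensen's inequality.

*Step 2: the other arms.* For $c\in\{1,\sigma\}$, let $g_c(q)=1+2c\theta-c^2q$, and let $g=\max\{g_1,g_\sigma\}$. We claim that if $0<p\le q\le1$, $x=1-q+p$ and $\eta\ge1$, then
$$\eta x+\frac{\theta^2}{\eta p}\ge g(q).\tag{3}$$
Fix $c$ and put $u=c\sqrt q$.

- If $u\le1$, then $x-c^2p\ge1-c^2q\ge0$. Since $\theta^2/(\eta p)\ge2c\theta-c^2\eta p$, the left side of (3) is at least $2c\theta+\eta(x-c^2p)\ge g_c(q)$.
- If $u>1$, the left side is at least $2\theta\sqrt{x/p}\ge2\theta/\sqrt q=2c\theta/u$. This is at least $g_c(q)$, because $c\theta\le1$ gives $2c\theta(1-1/u)\le2(u-1)\le u^2-1$.

Now fix $i\ne1$, and let $z_j=\sqrt{x_i^jp_i^j}$ and $Z=\sum_jz_j$. Suppose $Z>0$. Apply Cauchy–Schwarz, and then apply (3) with $\eta=Z/z_j$ to each $j$ with $p_i^j>0$. This gives
$$n^2\bar x_i\bar p_i+\theta^2\ge Z^2+\theta^2=\sum_jz_j\Big(Z+\frac{\theta^2}Z\Big)\ge\sum_jp_i^j\,g(q_j).$$
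If $Z=0$, all $p_i^j$ vanish and the outer inequality is trivial. Sum over $i\ne1$ and use $(K-1)\theta^2/n^2=\nu\tau(1-\tau)$ to obtain
$$\sum_{i\ne1}\bar x_i\bar p_i\ge\frac1n\sum_j\frac{(1-q_j+\delta_j)\,g(q_j)}n-\nu\tau(1-\tau).\tag{4}$$

*Step 3: one component.* By (2) and (4), it suffices to prove, for $0\le\delta\le q\le1$, that
$$D:=1-q+\tau\delta+\frac{(q-\tau)^2}4-\frac{(1-q+\delta)\,g(q)}n-\nu(1-\tau)^2\le0.$$
Since $D$ is affine in $\delta$, we check $\delta=0$ and $\delta=q$. Note that $g_\sigma(q)/n=\frac1n+\nu(2\tau-q)$ and $\nu\ge\frac12$.

If $\delta=0$, then $g\ge g_\sigma$ gives $D\le-(\nu-\frac14)(q-\tau)^2\le0$.

If $\delta=q\le2/n$, then $g\ge g_\sigma$ gives
$$D\le\frac{(q+\tau)^2}4-\frac qn-\nu\tau^2\le\frac{q^2+\tau^2}2-\frac qn-\nu\tau^2\le0.$$

If $\delta=q>2/n$, then $n\ge3$ and $\nu\ge\frac23$. Here $g\ge g_1$ gives
$$\begin{aligned}D&\le\frac{(q+\tau)^2}4-\nu\tau^2-\nu q+\frac{2\sigma\theta}n\Big(1-\frac1\sigma\Big)\\&\le\frac25q^2-\nu q+\frac2n\Big(1-\frac2n\Big).\end{aligned}$$
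The second line uses $(q+\tau)^2/4\le\frac25q^2+\frac23\tau^2$, together with $\sigma\theta\le1$ and $\sigma\le n/2$. The final expression is convex in $q$. It equals $-2/(5n^2)$ at $q=2/n$ and $-(3n^2-15n+20)/(5n^2)$ at $q=1$. Both values are negative, which completes the proof. ∎

**Remark.** Let $K$ be a perfect square. At $n=\sqrt K+1$ the slope equals $\rho_K^*$, which by Theorem 4 is the maximum over all graphs. Splitting these components further, even into isolated clients, leaves the slope unchanged. For $K=25$, the slopes with $2,3,4,6$ equal components are $\frac6{13},\frac{16}{27},\frac9{14},\frac23$, and no graph exceeds $\frac23$.

### Consistent algorithms

Xu and Klabjan (2023b) obtain the same order $\Omega(T)$ for locally consistent algorithms and for arbitrary ones. The slope separates the two classes.

Call a stochastic instance *generic* if, in every component, a unique arm maximizes the mean reward averaged over that component. Call an algorithm *locally consistent* if, on every generic instance, each client pulls its component's best arm $T-o(T)$ times in expectation.

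**Theorem 6.** *For any locally consistent algorithm, the supremum of $\lim_TR_T^\pi/T$ over generic instances equals*
$$\max_{c:\{1,\dots,n\}\to\{1,\dots,K\}}\ \sum_{i=2}^KW_i(1-W_i),\qquad\text{where }W_i=\sum_{j:\,c(j)=i}w_j.$$

*Proof.* Label a globally best arm as arm 1, and let $c(j)$ be the best arm of $C_j$. The limit equals $\sum_{i\ge2}W_i(\mu_1-\mu_i)$. Components with $c(j)=i$ contribute negatively to $\mu_1-\mu_i$, so $\mu_1-\mu_i\le1-W_i$.

The matching instance follows Filos-Ratsikas and Voudouris (2023, Theorem 4.5). Fix $c$, and let $e_i$ be the $i$th unit vector. Give every client of $C_j$ the mean vector $e_1$ if $c(j)=1$, and $e_{c(j)}+(1-\varepsilon)e_1$ otherwise. Then $\mu_1-\mu_i\ge1-\varepsilon-W_i$ for $i\ge2$. Let $\varepsilon\to0$. ∎

**Remark.** With two arms and two equal components, local consistency gives slope $\frac14$, twice the optimum. With $K-1$ equal components it gives at least $1-\frac1{K-1}$, while the optimum is at most $1-\frac2{\sqrt K+1}$. On such graphs an optimal policy must keep pulling arms that it knows to be locally worse.

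## Conclusion

The linear regret caused by a disconnected graph has a slope determined by the component sizes and the number of arms. This slope is common to stochastic and adversarial rewards. With two arms, connectivity lowers it only once some component holds a strict majority. With a square number $K$ of arms, $\sqrt K+1$ equal components already give the worst possible slope.

Two questions remain open. First, Theorem 1 characterizes the slope on every graph, but we have no closed form for general unequal weights when $K\ge3$. For $K=2$ and $\frac12<w_1<\frac45$, we have the sharp range but no formula for every split of the minority. Second, the remainder in Theorem 1 decays slowly relative to $T$, and we do not know whether it can always be reduced to order $\sqrt T$.

## Appendix: Deferred Proofs

### Proof of Theorem 1

Write $\rho=\rho_K(w)$.

*Lower bound.* Fix a policy. Given a profile $x$, give the clients of $C_j$ independent Bernoulli rewards with mean vector $x^j$. Let $p^j$ be their expected pull frequencies, averaged over clients and time. No message enters $C_j$, so $p^j$ depends only on $x^j$, under either type of feedback. Thus $p$ is a rule, and the regret is $T\,L(p,x)$. Its supremum over $x$ is at least $\rho T$.

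*The policy.* Fix a rule $p$ with $\sup_xL(p,x)\le\rho+1/T$. Set
$$\varepsilon=T^{-1/4},\qquad\Lambda=\lfloor\tfrac14\log_2T\rfloor,\qquad N_l=2^l\lceil\sqrt T\rceil\quad(0\le l\le\Lambda).$$
Then $\Lambda\ge1$ and $\sqrt T\le N_l\le2T^{3/4}\le T$. Let $x^j(t)$ be the average reward vector of $C_j$ at step $t$, taken to be zero for $t\notin[1,T]$. For $u\in\mathbb Z$, define the window average
$$A_l^j(u)=\frac1{N_l}\sum_{t=u}^{u+N_l-1}x^j(t).$$

At each step, each client independently explores with probability $\varepsilon$ by pulling a uniform arm. If it explores arm $a$ and sees reward $r$, it records the vector $(K/\varepsilon)\,r\,e_a$. Otherwise it records zero. Let $\hat x^j(t)$ be the average record in $C_j$, again zero for $t\notin[1,T]$. Clients forward all records, so all of $C_j$ knows $\hat x^j(s)$ before step $s+M$.

Let $\hat A_l^j(u)$ be the vector $N_l^{-1}\sum_{s=u-N_l}^{u-M}\hat x^j(s)$, clipped to $[0,1]^K$ and rounded down to multiples of $1/T$. It is available before step $u$. The rounding ensures that $p$ is evaluated at finitely many points, so no regularity of $p$ is needed.

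A client of $C_j$ that does not explore at step $t$ draws $l$ uniformly from $\{0,\dots,\Lambda-1\}$, and then $u$ uniformly from $\{t-N_l+1,\dots,t\}$. It pulls an arm drawn from $p^j(\hat A_l^j(u))$.

*Estimation error.* The vectors $\hat x^j(t)-x^j(t)$ are martingale differences, with expected squared Euclidean norm at most $K^2/\varepsilon$. The estimate omits fewer than $M$ steps of the window starting at $u-N_l$. Hence
$$\begin{aligned}E\|\hat A_l^j(u)-A_l^j(u-N_l)\|_\infty&\le\frac K{\sqrt{\varepsilon N_l}}+\frac M{N_l}+\frac1T\\&\le KT^{-1/8}+\frac{M+1}{\sqrt T}.\end{aligned}\tag{5}$$

*Prediction error.* This step is a sliding-window form of the argument of Drucker (2013) and Qiao and Valiant (2019). Fix $j$, and let $S_l=\sum_{u\in\mathbb Z}\|A_l^j(u)\|_2^2$. Convexity gives $S_0\le KT$. Since $A_{l+1}^j(u-N_l)$ is the mean of $A_l^j(u-N_l)$ and $A_l^j(u)$, the parallelogram identity gives
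$$\sum_{u\in\mathbb Z}\|A_l^j(u)-A_l^j(u-N_l)\|_2^2=4(S_l-S_{l+1}).$$
Let $U_l=\{2-N_l,\dots,T\}$, so that $|U_l|\le T+2T^{3/4}\le2T$. Telescoping and Cauchy–Schwarz give, for every realized reward sequence,
$$\frac1\Lambda\sum_{l<\Lambda}\sum_{u\in U_l}\|A_l^j(u)-A_l^j(u-N_l)\|_\infty\le T\sqrt{8K/\Lambda}.\tag{6}$$

*Regret.* Let $\bar p_l(u)=\sum_jw_jp^j(\hat A_l^j(u))$ and
$$P_t=\frac1\Lambda\sum_{l<\Lambda}\frac1{N_l}\sum_{u=t-N_l+1}^t\bar p_l(u).$$
The rewards at step $t$ are chosen before that step's randomization. The clients' expected average global reward at step $t$ is therefore at least $E\langle P_t,r(t)\rangle-\varepsilon$. For every arm $i$, exchanging sums yields
$$\begin{aligned}\sum_{t=1}^T\langle e_i-P_t,r(t)\rangle&=\frac1\Lambda\sum_{l<\Lambda}\sum_{u\in U_l}\Big\langle e_i-\bar p_l(u),\sum_jw_jA_l^j(u)\Big\rangle\\&\le\frac1\Lambda\sum_{l<\Lambda}\sum_{u\in U_l}\Big[\rho+\frac1T+2\sum_jw_j\|A_l^j(u)-\hat A_l^j(u)\|_\infty\Big].\end{aligned}$$
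The inequality applies the guarantee of $p$ to the profile $(\hat A_l^j(u))_j$. It holds on every sample path, and its right side does not depend on $i$. Taking the maximum over $i$, then expectations, and using (5) and (6), we get
$$R_T^\pi\le\rho T+O\Big(T\sqrt{K/\log T}+KT^{7/8}+M\sqrt T\Big).$$
If $K\le\log T$, the second error term is absorbed by the first. Otherwise the claimed bound is trivial. ∎

### Proof of Theorem 3

We use (1) and write $a=w_1=1-b$. Given odd functions $F_2,\dots,F_n$, let $\mathcal S$ be the set of attainable pairs
$$(v,g)=\Big(\sum_{j\ge2}v_j,\ \sum_{j\ge2}F_j(v_j)\Big).$$

*Completing a minority rule.* We claim that $2\rho_2(w)\le\lambda$ whenever $\lambda>0$ satisfies
$$(a+v)(b-g)\le\lambda\quad\text{for all }(v,g)\in\mathcal S,\tag{7}$$
$$g+g'\ge2-\frac{4\lambda}{v+v'}\quad\text{for all }(v,g),(v',g')\in\mathcal S\text{ with }v+v'>0.\tag{8}$$
For $u\in[-a,a]$, define
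$$h(u)=\max\Big\{-a,\ \sup_{(v,g)\in\mathcal S,\ u+v>0}\Big(1-g-\frac\lambda{u+v}\Big)\Big\},$$
where an empty supremum is $-\infty$. Condition (7) gives $h(u)\le a$.

We also have $h(u)+h(-u)\le0$. This is immediate if either term is $-a$. Otherwise it follows from (8) and the inequality $\frac1{u+v}+\frac1{v'-u}\ge\frac4{v+v'}$ for positive denominators.

Hence $F_1(u)=\frac12(h(u)-h(-u))$ is odd, lies in $[-a,a]$, and is at least $h(u)$. By the definition of $h$, we get $V(1-F)\le\lambda$ whenever $V>0$. The case $V\le0$ is trivial. This proves the claim.

*The upper bound $\Phi$.* Define
$$(\gamma^*,v^*)=\begin{cases}\big(2b/a,\ -b\big)&b\le\frac15,\\[1mm]\Big(\dfrac b{1+b-2\sqrt{ab}},\ b-\sqrt{ab}\Big)&b>\frac15.\end{cases}$$
In both cases $0<\gamma^*<1$ and $-b\le v^*<0$.

The concave quadratic $(a+v)(b-\gamma^*v)$ has its vertex at $\frac12(b/\gamma^*-a)$. This point is $-a/4\le-b$ in the first case and $v^*$ in the second. So $v^*$ maximizes the quadratic on $[-b,b]$. Substitution gives
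$$(a+v^*)(b-\gamma^*v^*)=b(1-\gamma^*b)=2\Phi(b).\tag{9}$$
To check the second case, note that the left side is $\gamma^*(1-\sqrt{ab})^2$ and that $(1-\sqrt{ab})^2+b^2=1+b-2\sqrt{ab}$.

Take $F_j(v_j)=\gamma^*v_j$ for $j\ge2$, and $\lambda=2\Phi(b)$. Then (7) follows from (9). With $s=(v+v')/2\in(0,b]$, condition (8) reads $s(1-\gamma^*s)\le\lambda$. Its left side increases on $(0,\frac12]$, so it also follows from (9). Thus $\rho_2(w)\le\Phi(b)$. Moreover, (9) gives $2\Phi(b)<(a+v^*)(b-v^*)\le\frac14$.

*Part (c).* Take any odd rule. Let $\lambda=\sup_vV(1-F)$ and $\gamma=b^{-1}\sum_{j\ge2}F_j(w_j)$.

If $\gamma\le\gamma^*$, take $v_1=0$ and $v_j=w_j$ for $j\ge2$. This gives $\lambda\ge b(1-\gamma b)\ge2\Phi(b)$.

If $\gamma>\gamma^*$, take $v_1=a$ and $v_j=\xi_jw_j$ for $j\ge2$, where the $\xi_j$ are independent signs with mean $v^*/b$. Then $E[v]=v^*$, $E[g]=\gamma v^*$ and $\operatorname{Cov}(v,g)\le\sum_{j\ge2}w_j^2$. Since $a+v>0$, $F_1\le a$ and $v^*<0$, we obtain
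$$\begin{aligned}\lambda\ge E[(a+v)(b-g)]&=(a+v^*)(b-\gamma v^*)-\operatorname{Cov}(v,g)\\&\ge2\Phi(b)-\sum_{j\ge2}w_j^2.\end{aligned}$$

*The lower bound $\Psi$.* By merging, it suffices to treat two components. Take an odd rule, let $\lambda=\sup_vV(1-F)$, and let $g=F_2(b)\le b$. The profiles $(0,b)$ and $(a,-b)$ give
$$\lambda\ge b(1-g)\qquad\text{and}\qquad\lambda\ge(a-b)(b+g).$$
The first implies $\lambda\ge ab$. Averaging the two with weights $(a-b)/a$ and $b/a$ eliminates $g$ and gives $\lambda\ge b(a-b)(1+b)/a$. Thus $\lambda\ge2\Psi(b)$, which completes (a).

*Part (b).* Let $\lambda=2\Psi(b)$, and note that $\lambda\ge ab\ge b/2$. Let
$$\ell(v)=1-\frac{2\lambda}b+\frac{\lambda v}{b^2}$$
be the tangent at $v=b$ to the concave function $1-\lambda/v$. For $v\in[0,b]$, set $F_2(v)=\max\{bv/a,\ \ell(v)\}$. This function is increasing, with $F_2(0)=0$ and $F_2(b)\le b$. Extend it to an odd function.

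We first verify (8). If $v,v'\ge0$, then
$$g+g'\ge2\ell\Big(\frac{v+v'}2\Big)\ge2-\frac{4\lambda}{v+v'}.$$
If one of $v,v'$ is negative, then $0<v+v'\le b$. Monotonicity and oddness give $g+g'\ge0$, while the right side of (8) is at most $2-4\lambda/b\le0$.

For (7), we must bound $(a+v)(b-F_2(v))$ and $(a-v)(b+F_2(v))$ for $v\in[0,b]$. The first is at most $b(a^2-v^2)/a\le\lambda$. So is the second whenever $F_2(v)=bv/a$. It remains to bound the concave quadratic $Q(v)=(a-v)(b+\ell(v))$ on $[0,b]$.

- If $b\le\frac13$, then $b+\ell(b)=\lambda/(a-b)$. Hence $Q(b)=\lambda$ and $Q'(b)=\lambda\big(\frac{a-b}{b^2}-\frac1{a-b}\big)\ge0$. Concavity gives $Q\le\lambda$ on $[0,b]$.
- If $b\ge\frac13$, then $\lambda=ab$ and $Q(v)=(a-v)(2b-a+av/b)$. Its maximum over $\mathbb R$ is $(a^2-ab+2b^2)^2/(4ab)$. This is at most $ab$ because $(a-b)(a-2b)\le0$.

Therefore $\rho_2(w)\le\Psi(b)$ for two components, and (a) gives equality.

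*Part (d).* We have $2\Psi(b)=b\big(1-b\min\{1,2b/a\}\big)$. By (9), it suffices to show $\gamma^*<\min\{1,2b/a\}$. We already know that $\gamma^*<1$. For $b>\frac15$, the inequality $\gamma^*<2b/a$ is equivalent to $(\sqrt a-2\sqrt b)^2>0$, which holds. ∎
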